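\documentclass[prl,twocolumn,aps,amsmath,notitlepage]{revtex4-1}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ubd}{\underline{\mathbf{D}}}
\newcommand{\bbd}{\overline{\mathbf{D}}}
\newcommand{\vr}{\boldsymbol{\rho}}
\newcommand{\vs}{\boldsymbol{\sigma}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
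\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Classical Divergences with a Unique Quantum Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, in finite dimensions, which classical divergences have exactly one quantum extension satisfying the data processing inequality. For pairs of distributions, with no assumption beyond data processing, they are the functions of the two max relative entropies. Uniqueness on qubits already forces this form. For $k$-tuples, a divergence that is continuous under vanishing noise extends uniquely if and only if it is the maximal extension of its restriction to statistically complete tuples. For a weakly additive divergence of $k$-tuples, the regularized minimal and maximal extensions agree on tuples of distinct full-rank states if and only if, on classical tuples of this kind, it is a nondecreasing function of the pairwise max relative entropies. As an application we find all classical tuples for which Blackwell's comparison theorem remains true with quantum targets.
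\end{abstract}

\maketitle

\noindent{\it Introduction.} A quantity of classical physics usually has many quantum counterparts. In information theory the Kullback--Leibler divergence splits into the measured, Umegaki and Belavkin--Staszewski relative entropies, among others, and the R\'enyi divergences split into several families. Occasionally there is no splitting. The max relative entropy~\cite{Datta} has just one quantum version that respects data processing, so a classical formula fixes its value on all noncommuting states.

Gour and Tomamichel~\cite{GT} placed such observations in a general framework, which includes Matsumoto's construction for divergences~\cite{Mat13}. They showed that the extensions of a resource measure to a larger domain lie between a minimal and a maximal one, and that the weakly additive extensions lie between the regularizations of these two. They also asked when an extension is unique. Their answer is a criterion: the two extremes must coincide. This suggests a classification problem. \emph{Which classical divergences meet the criterion?}

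Earlier work proceeds one divergence, or one family, at a time (see~\cite{Review} for a review). The two extensions are known to differ for large classes of $f$-divergences~\cite{Mat13,HM,BFT}. Both regularized extensions of each R\'enyi divergence are known, the last case having been settled by Rubboli~\cite{Rubboli}. Multivariate versions of the extensions are studied in~\cite{MBV}. In another direction, an extra axiom can select one extension of a given divergence, as asymptotic continuity does for the Kullback--Leibler divergence~\cite{Mat10,GT} and the triangle inequality does for the total variation distance~\cite{Regula}. We are not aware of a classification in which the classical divergence is the unknown.

In this paper we give such classifications. For pairs of states we assume only data processing, so the divergence may be discontinuous, nonconvex and nonadditive, and no integral representation is available. We then treat $k$-tuples under a mild continuity assumption, where the answer is expressed through simplices of posterior distributions. Next, we solve the regularized problem for weakly additive divergences on tuples of distinct full-rank states. Finally, we make both answers explicit for additive divergences that satisfy the continuity assumption and are finite on tuples of full support. All proofs are in the supplemental material (SM).

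\noindent{\it Notations.} Systems are finite dimensional and logarithms are to base 2. We fix $k\geq2$ and write $[k]=\{1,\dots,k\}$. A \emph{tuple} $\vr=(\rho_1,\dots,\rho_k)$ consists of $k$ density matrices on one system. Classical (diagonal) tuples are written $P=(p_1,\dots,p_k)$, $Q=(q_1,\dots,q_k)$, etc. The \emph{likelihood vector} of an outcome $x$ is $p(x)\eqdef(p_1(x),\dots,p_k(x))$, and outcomes with $p(x)=0$ are discarded. Tensor products of tuples are taken entrywise. We write $\vr\succeq\vs$ if one channel maps $\rho_i$ to $\sigma_i$ for every $i$. A tuple is \emph{generic} if its states have full rank and are pairwise distinct. We denote by $d(\vr)$ the matrix with entries
\be
d_{ij}(\vr)\eqdef D_{\max}(\rho_i\|\rho_j)=\log\inf\{t:\rho_i\leq t\rho_j\}\;.
\ee
Inequalities between such matrices are entrywise.

\noindent{\it General framework.} We recall the construction of~\cite{GT} for the objects considered here.

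\begin{definition}
A \emph{classical divergence} is a function $\D$ from classical tuples to $[0,\infty]$ such that $P\succeq Q$ implies $\D(P)\geq\D(Q)$. A \emph{quantum extension} of $\D$ is a function on all tuples that is monotone in the same sense and equals $\D$ on classical tuples. The minimal and maximal extensions are
\begin{align}
\ubd(\vr)&\eqdef\sup\{\D(Q):\vr\succeq Q\}\;,\\
\bbd(\vr)&\eqdef\inf\{\D(P):P\succeq\vr\}\;.
\end{align}
\end{definition}

We call a classical $Q\preceq\vr$ a \emph{measurement} of $\vr$, and a classical $P\succeq\vr$ a \emph{preparation} of $\vr$. By Theorem~1 of~\cite{GT}, $\ubd$ and $\bbd$ are the smallest and largest quantum extensions. Hence $\D$ has a unique quantum extension exactly when $\ubd=\bbd$.

We call $\D$ \emph{additive} if $\D(P\otimes Q)=\D(P)+\D(Q)$, and \emph{weakly additive} if $\D(P^{\otimes n})=n\D(P)$. For weakly additive $\D$ we set
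\be\label{reg}
\begin{aligned}
\ubd^\reg(\vr)&\eqdef\lim_{n\to\infty}\tfrac1n\ubd(\vr^{\otimes n})\;,\\
\bbd^\reg(\vr)&\eqdef\lim_{n\to\infty}\tfrac1n\bbd(\vr^{\otimes n})\;.
\end{aligned}
\ee
These are the smallest and largest weakly additive extensions (Theorem~2 of~\cite{GT}).

\noindent{\it Pairs of states.} For $k=2$ the max relative entropy accounts for every instance of uniqueness.

\begin{theorem}\label{pairs}
Let $\D$ be any classical divergence of pairs. The following are equivalent:
\begin{enumerate}
\item $\D$ has a unique quantum extension.
\item $\ubd=\bbd$ on all pairs of qubit states.
\item There is a function $F$ such that for all $p,q$
\be\label{form}
\D(p\|q)=F\big(D_{\max}(p\|q),D_{\max}(q\|p)\big)\;.
\ee
\end{enumerate}
In this case the extension is given by the same formula.
\end{theorem}

Following~\cite{GT}, a classical \emph{relative entropy} is an additive divergence of pairs with $\D\big((1,0)\|(\frac12,\frac12)\big)=1$.

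\begin{corollary}\label{dmax}
$D_{\max}$ is the only classical relative entropy that has a unique quantum extension.
\end{corollary}

The proof exploits the map $\rho_i\mapsto H^{1/2}\rho_iH^{1/2}$ with $H$ invertible but close to rank one. It makes the states almost indistinguishable, while their classical preparations must remain informative. If $\ubd=\bbd$, we can therefore pass from a classical pair, through a quantum pair, to a new classical pair with an arbitrarily small increase of $\D$. Iterating this move erases all dependence on the probabilities of the outcomes, and only the extreme likelihood ratios survive.

\noindent{\it Tuples of states.} For $k\geq3$ the role of binary pairs is taken over by a notion from mathematical statistics.

\begin{definition}
A classical tuple is \emph{complete} if its likelihood vectors are linearly independent. A classical divergence is \emph{regular} if $\D(P^\eps)\to\D(P)$ as $\eps\to0^+$ for every $P$, where
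\be
p_i^\eps\eqdef(1-\eps)p_i+\eps\bar p\;,\qquad\bar p\eqdef\frac1k\sum_jp_j\;.
\ee
\end{definition}

A complete tuple has at most $k$ outcomes. Since $P\succeq P^\eps$, a divergence that is lower semicontinuous on each alphabet is regular.

\begin{theorem}\label{tuples}
A regular classical divergence of $k$-tuples has a unique quantum extension if and only if, for every classical $P$,
\be\label{crit}
\D(P)=\inf\{\D(S):S\succeq P,\ S\text{ complete}\}\;.
\ee
In this case the extension is given by the same formula with $P$ replaced by $\vr$.
\end{theorem}

Condition~\eqref{crit} makes no reference to quantum states. It says that $\D$ is itself a maximal extension, from complete tuples to all classical tuples. To prove its necessity we combine the iteration above with the theorem of Aubrun, Lami, Palazuelos and Pl\'avala on tensor products of cones~\cite{ALPP} (see~\cite{FNT,PSS} for earlier characterizations of simplices of this type).

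Blackwell's theorem~\cite{Blackwell} says that a classical tuple can simulate another one if it performs at least as well in every decision problem. For quantum tuples, comparison in classical decision problems is known to be insufficient~\cite{Mat14}. Theorem~\ref{tuples} identifies the classical sources for which it suffices.

\begin{corollary}\label{blackwell}
For a classical tuple $P$ the following are equivalent:
\begin{enumerate}
\item $P\succeq\vr$ for every tuple $\vr$ all of whose measurements $Q$ satisfy $P\succeq Q$.
\item There is a complete $S$ with $P\succeq S\succeq P$.
\end{enumerate}
\end{corollary}

\noindent{\it Regularized extensions.} Regularization can only narrow the gap between the two extensions. The next result tells us when it closes the gap.

\begin{theorem}\label{asym}
Let $\D$ be a weakly additive classical divergence of $k$-tuples. Then $\ubd^\reg=\bbd^\reg$ on all generic tuples if and only if, for all generic classical $P$ and $Q$,
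\be\label{dmono}
d(Q)\leq d(P)\quad\Longrightarrow\quad\D(Q)\leq\D(P)\;.
\ee
In this case their common value at a generic $\vr$ is $\D(Q)$, for any generic classical $Q$ with $d(Q)=d(\vr)$.
\end{theorem}

No continuity or finiteness is assumed here. The proof uses a second quantum effect. The ratios $p_i/p_j$ for different $j$ may peak at different outcomes. A fixed amount of coherence between two such outcomes forces every preparation to contain a single outcome at which both ratios are nearly maximal on the exponential scale.

\noindent{\it Applications to additive divergences.} Additive divergences of $k$-tuples form an infinite-dimensional cone, which contains the multivariate R\'enyi divergences~\cite{MPST,FFHT}. Either form of uniqueness leaves finitely many parameters. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{add}
Let $\D$ be a regular additive classical divergence of $k$-tuples that is finite on tuples of full support.
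\begin{enumerate}
\item $\ubd^\reg=\bbd^\reg$ on all generic tuples if and only if
\be\label{lin}
\D(P)=\sum_{i\neq j}w_{ij}D_{\max}(p_i\|p_j)
\ee
for some constants $w_{ij}\geq0$.
\item $\D$ has a unique quantum extension if and only if it has the form~\eqref{lin} and, for each $j$, there is at most one $i$ with $w_{ij}>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $k=2$, Theorem~\ref{add} can also be obtained from the integral representation of~\cite{MPST} and the known extensions of the R\'enyi divergences~\cite{Rubboli}. That route does not apply to the nonadditive divergences in Theorems~\ref{pairs}--\ref{asym}. For $k\geq3$ the two parts of Theorem~\ref{add} describe different classes.
\end{remark}

\begin{example}
The divergence $D_{\max}(p_3\|p_1)+D_{\max}(p_3\|p_2)$ extends uniquely, but $\D=D_{\max}(p_1\|p_3)+D_{\max}(p_2\|p_3)$ does not. For $\vr=(|0\ra\la0|,|+\ra\la+|,I/2)$ we have $\ubd(\vr)=2$. In a preparation of $\vr$, the supports of $p_1$ and $p_2$ are disjoint, and their $p_3$-probabilities satisfy $s_1|0\ra\la0|+s_2|+\ra\la+|\leq I/2$. By symmetry and convexity $(s_1+s_2)/2\leq1/(2+\sqrt2)$. The preparation has $\D\geq-\log(s_1s_2)$, so $\bbd(\vr)\geq2\log(2+\sqrt2)$.
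\end{example}

\noindent{\it Conclusions.} We classified the divergences of pairs, and the regular divergences of $k$-tuples, whose quantum extension is dictated by data processing. We also classified the weakly additive divergences whose weakly additive extension is dictated on generic tuples. In each case the divergence depends only on the convex hull of the possible posteriors, and not on how likely they are. Two cases are left open: Theorem~\ref{tuples} without regularity when $k\geq3$, and the analogue of Theorem~\ref{asym} for states with different supports.

\begin{thebibliography}{99}
\bibitem{Datta} N. Datta, IEEE Trans. Inf. Theory {\bf 55}, 2816 (2009).
\bibitem{GT} G. Gour and M. Tomamichel, \emph{Optimal extensions of resource measures and their applications}, arXiv:2006.12408.
\bibitem{Mat13} K. Matsumoto, \emph{A new quantum version of $f$-divergence}, arXiv:1311.4722.
\bibitem{Review} R. Rubboli, B. Regula, M. Berta, L. Lami, and M. Tomamichel, \emph{Entropic measures of quantum information}, arXiv:2611.08254.
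\bibitem{HM} F. Hiai and M. Mosonyi, Rev. Math. Phys. {\bf 29}, 1750023 (2017).
\bibitem{BFT} M. Berta, O. Fawzi, and M. Tomamichel, Lett. Math. Phys. {\bf 107}, 2239 (2017).
\bibitem{Rubboli} R. Rubboli, \emph{Maximal R\'enyi relative entropy for $\alpha>2$}, arXiv:2608.01124.
\bibitem{MBV} M. Mosonyi, G. Bunth, and P. Vrana, \emph{Geometric relative entropies and barycentric R\'enyi divergences}, arXiv:2207.14282.
\bibitem{Mat10} K. Matsumoto, \emph{Reverse test and characterization of quantum relative entropy}, arXiv:1010.1030.
\bibitem{Regula} B. Regula, \emph{Trace distance as the unique extension of total variation distance}, arXiv:2612.00150.
\bibitem{ALPP} G. Aubrun, L. Lami, C. Palazuelos, and M. Pl\'avala, \emph{Entangleability of cones}, Geom. Funct. Anal. {\bf 31}, 181 (2021).
\bibitem{FNT} T. Fritz, T. Netzer, and A. Thom, SIAM J. Appl. Algebra Geom. {\bf 1}, 556 (2017).
\bibitem{PSS} B. Passer, O. M. Shalit, and B. Solel, J. Funct. Anal. {\bf 274}, 3197 (2018).
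\bibitem{Blackwell} D. Blackwell, Ann. Math. Statist. {\bf 24}, 265 (1953).
\bibitem{Mat14} K. Matsumoto, \emph{An example of a quantum statistical model which cannot be mapped to a less informative one by any trace preserving positive map}, arXiv:1409.5658.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, Econometrica {\bf 89}, 475 (2021).
\bibitem{FFHT} M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, \emph{Matrix majorization in large samples}, IEEE Trans. Inf. Theory {\bf 70}, 3118 (2024); arXiv:2301.07353.
\bibitem{FL} R. L. Frank and E. H. Lieb, J. Math. Phys. {\bf 54}, 122201 (2013).
\bibitem{Beigi} S. Beigi, J. Math. Phys. {\bf 54}, 122202 (2013).
\end{thebibliography}

\newpage
\onecolumngrid

\begin{center}\Large\bfseries
Supplemental Material\\ Classical Divergences with a Unique Quantum Extension
\end{center}

\section{Posterior ranges}

Let $\Sigma\subset\mathbb R^k$ be the probability simplex and $u=(1/k,\dots,1/k)$. We write $\ri$ for relative interior, $\aff$ for affine hull, and $|\cdot|$ for the Euclidean norm. For positive semidefinite matrices $Z=(Z_1,\dots,Z_k)$ define
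\be
C(Z)\eqdef\big\{(\tr[EZ_1],\dots,\tr[EZ_k]):E\geq0\big\}\;,\qquad K(Z)\eqdef C(Z)\cap\Sigma\;.
\ee
Passing to the adjoint channel shows that $\vr\succeq\vs$ implies $K(\vs)\subseteq K(\vr)$.

If $H>0$ and $\tr[HZ_i]=1$ for all $i$, then $Z^H\eqdef(H^{1/2}Z_iH^{1/2})_i$ is a tuple with $C(Z^H)=C(Z)$. If such matrices $H$ converge to a rank-one matrix $|\phi\ra\la\phi|$, all the states of $Z^H$ converge to the pure state $|\phi\ra\la\phi|/\la\phi|\phi\ra$. If $P$ prepares $Z^H$ through $x\mapsto\omega_x$, then $F_x\eqdef H^{-1/2}\omega_xH^{-1/2}$ satisfies
\be\label{prep}
Z_i=\sum_xp_i(x)F_x\;,\qquad F_x\geq0\;,\qquad\tr[HF_x]=1\;.
\ee

For classical $P$, the \emph{posterior} of $x$ is $y(x)\eqdef p(x)/(k\bar p(x))\in\Sigma$. The measure $\mu_P\eqdef\sum_x\bar p(x)\delta_{y(x)}$ has mean $u$, and $K(P)$ is the convex hull of its support. Also $K(P^\eps)=(1-\eps)K(P)+\eps u$. We use four elementary facts.
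\begin{itemize}
\item[(F1)] \emph{$K(\vr)$ is compact and convex, and $u\in\ri K(\vr)$.} Restrict to the support of $\tau=\frac1k\sum_i\rho_i$. Then $\vr=Y^{k\tau}$ for a POVM $Y$, and $K(\vr)$ is the image of the state space under $\omega\mapsto(\tr[\omega Y_i])_i$. A linear map takes the relative interior of a convex set onto that of its image, and $\tau$ is mapped to $u$.
\item[(F2)] \emph{Every finite subset of $K(\vr)$ lies in $K(Q)$ for some measurement $Q$ of $\vr$.} Scale down the corresponding matrices $E$ and complete them to a POVM. In particular, \emph{some measurement has $d(Q)=d(\vr)$}. Indeed, each $2^{d_{ij}(\vr)}$ is attained as a ratio $\la v|\rho_i|v\ra/\la v|\rho_j|v\ra$, with $v$ a generalized eigenvector or, if the value is infinite, a vector in $\ker\rho_j\setminus\ker\rho_i$.
\item[(F3)] \emph{Every polytope $L\subseteq\Sigma$ with $u\in\ri L$ equals $K(P)$ for a classical $P$.} Take for $\mu_P$ a measure with mean $u$ whose support is the vertex set of $L$. If $L$ is a simplex, this tuple is complete and we denote it by $S_L$.
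\item[(F4)] \emph{If compact convex sets $K_n\subseteq\aff K$ converge to $K$ in the Hausdorff metric, then each compact subset of $\ri K$ lies in $K_n$ for all large $n$.} This follows from uniform convergence of the support functions.
\end{itemize}

The first lemma is the easy direction of the characterizations of simplices in~\cite{FNT,PSS}.

\begin{lemma}\label{simplex}
If $S$ is complete and $K(\vr)\subseteq K(S)$, then $S\succeq\vr$.
\end{lemma}
\begin{proof}
Choose $\ell(a)\in\mathbb R^k$ with $\ell(a)\cdot s(a')=\delta_{aa'}$, and set $\omega_a\eqdef\sum_i\ell_i(a)\rho_i$. For $E\geq0$, the vector $(\tr[E\rho_i])_i$ is a nonnegative combination of the $s(a)$, and its coefficients are $\tr[E\omega_a]$. Hence $\omega_a\geq0$ and $\rho_i=\sum_as_i(a)\omega_a$. Taking $E=I$ and using $\sum_as(a)=(1,\dots,1)$ gives $\tr[\omega_a]=1$.
\end{proof}

\begin{lemma}\label{hide}
For every classical $P$ there is $\delta>0$ such that $P\succeq Q$ for all classical $Q$ with $K(Q)\subseteq K(P)$ and $\max_{i,j}\|q_i-q_j\|_1\leq\delta$.
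\end{lemma}
\begin{proof}
By Blackwell's theorem~\cite{Blackwell}, $P\succeq Q$ if and only if $\int f\,d\mu_P\geq\int f\,d\mu_Q$ for all continuous convex $f$ on $\Sigma$. Put $K=K(P)$. Since $u\in\ri K$, we may subtract an affine function and assume that $f(u)=0$ and $f\geq0$ on $K$. The maximum $f_*$ of $f$ on $K$ is attained at a vertex, so $\int f\,d\mu_P\geq f_*\min_x\bar p(x)$.

Let $g$ be the Minkowski functional of $K-u$ on its span. There is $c>0$, depending only on $K$, with $g(z)\leq c\|z\|_1$. Convexity gives $f(y)\leq f_*\,g(y-u)$ on $K$. Therefore
\be
\int f\,d\mu_Q\leq cf_*\int\|y-u\|_1\,d\mu_Q=\frac{cf_*}k\sum_i\|q_i-\bar q\|_1\leq cf_*\delta\;,
\ee
and we can take $\delta=\min_x\bar p(x)/c$.
\end{proof}

\section{Growing a simplex}

We need the following special case of Theorem~A of~\cite{ALPP}. That theorem states that the minimal and maximal tensor products of two closed, pointed, generating cones in finite dimensions coincide if and only if one of the cones is generated by a basis. We apply it to the cone over $\Delta$, in its linear span, and the cone of positive semidefinite $2\times2$ matrices.

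\begin{theorem*}[\cite{ALPP}]
Let $\Delta\subseteq\Sigma$ be nonempty, compact and convex. Let $\mathcal M_\Delta$ be the closed cone of families $Z_i=\sum_xy_i(x)E_x$, where the sum is finite, $y(x)\in\Delta$, and $E_x\geq0$ are $2\times2$ matrices. If $\mathcal M_\Delta$ contains every family $Z$ of positive semidefinite $2\times2$ matrices with $K(Z)\subseteq\Delta$, then $\Delta$ is a simplex.
\end{theorem*}

The next lemma is the main step towards Theorems~\ref{pairs} and~\ref{tuples}. It does not assume regularity.

\begin{lemma}\label{grow}
Suppose that $\ubd=\bbd$, or that $k=2$ and $\ubd=\bbd$ on qubits. Let $P$ be classical and $\D(P)<c$. Then there is a simplex $\Delta$ with $K(P)\subseteq\Delta\subseteq\Sigma$ and $u\in\ri\Delta$, such that $\D(Q)<c$ for every classical $Q$ with $K(Q)\subseteq\ri\Delta$.
\end{lemma}

\begin{proof}
If $K(P)=\{u\}$, take $\Delta=\{u\}$. Otherwise we construct classical tuples $P_0=P,P_1,P_2,\dots$ with $\D(P_n)<c$. Write $K_n=K(P_n)$ and $\Phi(Q)\eqdef\int|y|^2d\mu_Q$.

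\textbf{Iteration.} Let $\Phi_n^*$ be the maximum of $\int|y|^2d\mu$ over probability measures on $K_n$ with mean $u$. By convexity it is attained by weights $w_a$ on the vertices $v(a)$ of $K_n$. Let $\mathcal N_n$ be a finite $2^{-n}$-net of the compact set of qubit POVMs $Z$ with $K(Z)\subseteq K_n$. For $k=2$ take $\mathcal N_n=\emptyset$ instead. Define a POVM and a unit vector by
\be\label{Y}
Y_i\eqdef\sum_av_i(a)|a\ra\la a|\ \oplus\bigoplus_{Z\in\mathcal N_n}Z_i\;,\qquad|\psi\ra\eqdef\sum_a\sqrt{w_a}\,|a\ra\;.
\ee
For $k=2$ this is a qubit POVM. We have $K(Y)=K_n$, so as in (F1) there is a full-rank state $\tau_0$ with $\tr[\tau_0Y_i]=1/k$ for all $i$. Put $\tau=(1-\eta)|\psi\ra\la\psi|+\eta\tau_0$ and $\vr=Y^{k\tau}$.

For all $\eta\in(0,1]$ we have $K(\vr)=K_n$, and the states $\rho_i$ have a common limit as $\eta\to0$. By Lemma~\ref{hide} we can fix $\eta\leq2^{-n}$ so that $P_n\succeq Q$ for every measurement $Q$ of $\vr$. Then
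\be
\bbd(\vr)=\ubd(\vr)\leq\D(P_n)<c\;,
\ee
so $\vr$ has a preparation $P_{n+1}$ with $\D(P_{n+1})<c$. In particular $K_{n+1}\supseteq K_n$.

Let $y(x)$ and $\bar p(x)$ refer to $P_{n+1}$. By~\eqref{prep}, the matrices $E_x\eqdef k\bar p(x)F_x$ satisfy
\be\label{dil}
Y_i=\sum_xy_i(x)E_x\;,\qquad\sum_xE_x=I\;,\qquad\tr[\tau E_x]=\bar p(x)\;.
\ee
Compression to the blocks of~\eqref{Y} shows that $\mathcal N_n\subseteq\mathcal M_{K_{n+1}}$. Moreover,
\[
\sum_xy_i(x)^2E_x-Y_i^2=\sum_x\big(y_i(x)I-Y_i\big)E_x\big(y_i(x)I-Y_i\big)\geq0\;,
\]
and hence
\be\label{pot}
\Phi(P_{n+1})\geq\sum_i\tr[\tau Y_i^2]\geq(1-2^{-n})\Phi_n^*\;.
\ee

\textbf{The limit is a simplex.} Let $\Delta$ be the closure of $\bigcup_nK_n$. The affine hulls of the $K_n$ stabilize, so $u\in\ri\Delta$. For $k=2$, $\Delta$ is an interval. For $k\geq3$, let $Z$ be a qubit POVM with $K(Z)\subseteq\Delta$, and let $\eps\in(0,1)$. By (F4), the POVM $Z'_i=(1-\eps)Z_i+\eps I/k$ has $K(Z')\subseteq K_n$ for all large $n$. It is therefore a limit of elements of the nets, and lies in $\mathcal M_\Delta$. Letting $\eps\to0$ gives $Z\in\mathcal M_\Delta$. For an arbitrary positive semidefinite qubit family with $K(Z)\subseteq\Delta$, the family $(Z_i+\eps I)_i$ is congruent to such a POVM. Since $\mathcal M_\Delta$ is closed and invariant under congruences, again $Z\in\mathcal M_\Delta$. By the theorem above, $\Delta$ is a simplex.

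\textbf{The mass moves to the vertices.} Let $z(a)$ be the vertices of $\Delta$ and $\lambda_a$ the barycentric coordinates. By (F4), $\Phi_n^*\geq\Phi(S_\Delta^\eps)$ for each $\eps>0$ and all large $n$. Thus~\eqref{pot} gives $\liminf_n\Phi(P_n)\geq\Phi(S_\Delta)$. On the other hand, since $\int\lambda_a\,d\mu_{P_n}=\lambda_a(u)$,
\be\label{var}
\Phi(S_\Delta)-\Phi(P_n)=\int\sum_a\lambda_a(y)\,|y-z(a)|^2\,d\mu_{P_n}\geq0\;.
\ee
So the integral in~\eqref{var} tends to zero. Let $T_n\preceq P_n$ be obtained by sending $x$ to $a$ with probability $\lambda_a(y(x))$. Its likelihood vectors are $k\int\lambda_a(y)\,y\,d\mu_{P_n}$. By Cauchy--Schwarz they converge to $k\lambda_a(u)z(a)$, the likelihood vectors of $S_\Delta$. Hence $T_n$ is complete for large $n$, and $K(T_n)\subseteq\Delta$ converges to $\Delta$. If $K(Q)\subseteq\ri\Delta$, then (F4) and Lemma~\ref{simplex} give $P_n\succeq T_n\succeq Q$ for large $n$. Therefore $\D(Q)<c$.
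\end{proof}

\section{Proof of Theorem~\ref{pairs} and Corollary~\ref{dmax}}

For $k=2$ we identify $\Sigma$ with $[0,1]$ through the first coordinate. If $K(\vr)=[a,b]$, then
\be
d_{12}(\vr)=\log\frac b{1-b}\;,\qquad d_{21}(\vr)=\log\frac{1-a}a\;.
\ee
Thus~\eqref{form} says that $\D(P)$ depends only on $K(P)$.

\begin{proof}[Proof of Theorem~\ref{pairs}]
$(3)\Rightarrow(1)$. By (F2), $\vr$ has a measurement $Q$ with $K(Q)=K(\vr)$. By Lemma~\ref{simplex}, $S_{K(\vr)}\succeq\vr$. Hence $\bbd(\vr)\leq\D(S_{K(\vr)})=\D(Q)\leq\ubd(\vr)$. This also gives the formula for the extension. The implication $(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. Let $K(P)=[a,b]$ and $S=S_{[a,b]}$. Since $S\succeq P$, it suffices to show that $\D(S)<c$ whenever $\D(P)<c$. This is clear if $a=b$, so let $a<\frac12<b$. Run the construction of Lemma~\ref{grow}. If $[a,b]\subseteq\ri\Delta$, the lemma gives $\D(S)<c$.

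Otherwise $[a,b]$ and $\Delta$ share an endpoint, which by symmetry we take to be $a$. Then all posteriors of $P_1$ are at least $a$. In the first step of the iteration, $Y_1=a|1\ra\la1|+b|2\ra\la2|$, so~\eqref{dil} gives
\be
\sum_x\big(y(x)-a\big)E_x=(b-a)|2\ra\la2|\;.
\ee
Every term on the left is positive semidefinite. Hence $E_x|1\ra=0$ whenever $y(x)>a$, and these $E_x$ sum to at most $|2\ra\la2|$. It follows that $\mu_{P_1}(\{a\})\geq w\eqdef\la1|\tau|1\ra$. Also $wa+(1-w)b=\tr[\tau Y_1]=\frac12$.

Now process $P_1$ into two outcomes. The first collects mass exactly $w$ from the outcomes with posterior $a$, and the second collects everything else. The mean posterior is $\frac12$, so the second outcome has posterior $b$. The result is $S$, and $\D(S)\leq\D(P_1)<c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dmax}]
$D_{\max}$ has the form~\eqref{form}. Conversely, let a relative entropy have this form. The function $F$ is defined on $\{(0,0)\}\cup(0,\infty]^2$. It is additive, it is nondecreasing by Lemma~\ref{simplex}, and $F(1,\infty)=1$. Hence $F(s,\infty)=s$ for all $s\in(0,\infty]$. Then $F(s,t)+1=F(s+1,\infty)=s+1$, so $F(s,t)=s$.
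\end{proof}

\section{Proof of Theorem~\ref{tuples} and Corollary~\ref{blackwell}}

\begin{proof}[Proof of Theorem~\ref{tuples}]
\textbf{Necessity.} Let $\D(P)<c$, and take $\Delta$ from Lemma~\ref{grow}. Then $S_\Delta\succeq P$ by Lemma~\ref{simplex}. Since $K(S_\Delta^\eps)\subseteq\ri\Delta$, we have $\D(S_\Delta^\eps)<c$ for all $\eps\in(0,1)$. Regularity gives $\D(S_\Delta)\leq c$. So the infimum in~\eqref{crit} is at most $\D(P)$. The reverse inequality is data processing.

\textbf{Sufficiency.} Assume~\eqref{crit}, and let $c=\ubd(\vr)$, which we may assume finite. By (F2) there are measurements $Q_n$ of $\vr$ with $K(Q_n)\to K(\vr)$. Choose complete $S_n\succeq Q_n$ with $\D(S_n)\leq c+1/n$, and put $L_n\eqdef K(S_n)\cap\aff K(\vr)$. Each vertex of the polytope $L_n$ is the only point of $\aff K(\vr)$ in some face of $K(S_n)$. Hence $L_n$ has at most $2^k$ vertices. Along a subsequence, $L_n$ therefore converges to a polytope $L$ with $K(\vr)\subseteq L\subseteq\Sigma\cap\aff K(\vr)$.

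In particular $u\in\ri L$, so $L=K(R)$ for a classical $R$. For fixed $\eps>0$, (F4) and Lemma~\ref{simplex} give $S_n\succeq R^\eps$ for large $n$ in the subsequence. Thus $\D(R^\eps)\leq c$, and $\D(R)\leq c$ by regularity. By~\eqref{crit}, for each $\delta>0$ there is a complete $S\succeq R$ with $\D(S)\leq c+\delta$. Since $K(\vr)\subseteq L\subseteq K(S)$, we have $S\succeq\vr$. Therefore
\be
\bbd(\vr)\leq\inf\{\D(S):S\succeq\vr,\ S\text{ complete}\}\leq\ubd(\vr)\;,
\ee
and all three quantities are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{blackwell}]
Set $\D(Q)=0$ if $P\succeq Q$ and $\D(Q)=1$ otherwise. This divergence is regular, by compactness of the set of stochastic matrices between two fixed alphabets. We have $\ubd(\vr)=0$ exactly when $P\succeq Q$ for all measurements $Q$ of $\vr$, and $\bbd(\vr)=0$ exactly when $P\succeq\vr$. So the first statement means $\ubd=\bbd$. Condition~\eqref{crit} says that for each $Q\preceq P$ there is a complete $S$ with $P\succeq S\succeq Q$. This is equivalent to the second statement.
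\end{proof}

\section{Proof of Theorem~\ref{asym}}

The limits in~\eqref{reg} exist. Indeed, $a_n=\ubd(\vr^{\otimes n})$ is nondecreasing and $a_{rn}\geq ra_n$, so $a_n/n$ tends to its supremum. Likewise $\bbd(\vr^{\otimes n})/n$ tends to its infimum.

\subsection{Sufficiency}

The following is a quantitative form of the matrix inversion argument in Lemma~12 of~\cite{FFHT}.

\begin{lemma}\label{inv}
Let $\vr$ be a tuple. Let $t_j(i)\geq0$ satisfy $|t_j(j)-1|\leq\frac14$, and $t_j(i)\leq2^{-d_{ij}(\vr)}/(4k)$ for $i\neq j$. Then $\rho_j=\sum_it_j(i)\omega_i$ for some $\omega_i\geq0$. If every $t_j$ is a probability vector, then $T=(t_1,\dots,t_k)\succeq\vr$.
\end{lemma}
\begin{proof}
On families of Hermitian matrices define $(\mathcal LX)_j\eqdef X_j-\sum_it_j(i)X_i$. For $i\neq j$ we have $t_j(i)\rho_i\leq\rho_j/(4k)$. Hence $\pm X_i\leq c\rho_i$ for all $i$ implies $\pm(\mathcal LX)_j\leq\frac c2\rho_j$ for all $j$. The series $\omega=\sum_{r\geq0}\mathcal L^r\vr$ therefore converges and solves the equations, with $\omega_j\geq\rho_j-\sum_{r\geq1}2^{-r}\rho_j=0$. The matrix $(t_j(i))$ is strictly diagonally dominant, hence invertible. If it is stochastic, taking traces gives $\tr[\omega_i]=1$.
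\end{proof}

Let $d$ be the matrix of a generic tuple, and $M\geq1$ an integer. Define a generic classical tuple $T(Md)$ on $[k]$ by
\be\label{top}
t_j(i)=\frac{2^{-Md_{ij}}}{4k}\quad(i\neq j)\;,\qquad t_j(j)=1-\sum_{i\neq j}t_j(i)\;.
\ee
By Lemma~\ref{inv}, $T(Md)\succeq\vs$ whenever $d(\vs)\leq Md$. Moreover, for $j\neq l$,
\be\label{dtop}
d_{jl}\big(T(Md)\big)\leq Md_{jl}+\log(4k)\;.
\ee
Indeed, $t_j(i)/t_l(i)$ is at most $4k\,2^{Md_{jl}}$ for $i=j$, and at most $1$ for $i=l$. For the other $i$ it is at most $2^{Md_{jl}}$, because $d_{il}\leq d_{ij}+d_{jl}$.

Now assume~\eqref{dmono}, and let $\vr$ be generic with $d=d(\vr)$. By (F2) it has a measurement $Q$ with $d(Q)=d$, and this $Q$ is generic. Choose an integer $r$ with $rd_{jl}\geq\log(4k)$ for all $j\neq l$. Then $d(T(nd))\leq d(Q^{\otimes(n+r)})$, so
\be
n\D(Q)\leq\ubd(\vr^{\otimes n})\leq\bbd(\vr^{\otimes n})\leq\D\big(T(nd)\big)\leq(n+r)\D(Q)\;.
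\ee
This proves sufficiency and the formula for the common value.

\subsection{Hiding many copies}

We first prove a version of Lemma~\ref{hide} for tensor powers. Recall that if $P$ is generic, the maximum likelihood rule guesses the index from $P^{\otimes n}$ with exponentially small error probabilities.

\begin{lemma}\label{hiden}
Let $P$ be generic and classical, and let $\vs$ be generic with $C(\vs^{\otimes n})\subseteq C(P^{\otimes n})$ for all $n$. Let $\la\phi|\sigma_i|\phi\ra=1$ for all $i$, and $H=(1-\eta)|\phi\ra\la\phi|+\eta I$. There is $\eta\in(0,1)$ such that, for all large $n$, every measurement $Q$ of $(\vs^H)^{\otimes n}$ satisfies $P^{\otimes n}\succeq Q$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that the guessing errors for $P^{\otimes n}$ are at most $2^{-2\delta n}$ for large $n$. Let $\lambda=\min_xp_1(x)$, and choose $\alpha>1$ with $2^{-(\alpha-1)\delta}\leq\lambda/4$. Put $\vr=\vs^H$.

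For fixed $i,j$, the norm of $L=\rho_j^{-1/2}\rho_i\rho_j^{-1/2}$ is $2^{d_{ij}(\vs)}$, which does not depend on $\eta$. As $\eta\to0$, $\rho_j$ tends to a pure state $\psi$. Hence the sandwiched R\'enyi trace satisfies
\be
\tr\Big[\big(\rho_j^{1/2\alpha}L\rho_j^{1/2\alpha}\big)^\alpha\Big]=\la\psi|L|\psi\ra^\alpha+o(1)=\big(\tr[\rho_jL]\big)^\alpha+o(1)=1+o(1)\;.
\ee
Fix $\eta$ so that all these traces are at most $2$. They are multiplicative under tensor products and do not increase under channels~\cite{FL,Beigi}. So every measurement $Q$ of $\vr^{\otimes n}$ satisfies $\sum_xq_i(x)^\alpha q_j(x)^{1-\alpha}\leq2^n$.

Let $B$ be the set of outcomes with $\max_iq_i(x)>2^{\delta n}\min_jq_j(x)$. For every $l$,
\be\label{bad}
q_l(B)\leq2^{-(\alpha-1)\delta n}\sum_{i,j}\sum_xq_i(x)^\alpha q_j(x)^{1-\alpha}\leq k^2(\lambda/2)^n\;.
\ee
Since $C(Q)\subseteq C(P^{\otimes n})$, there are $V(x|z)\geq0$ with $q_j(x)=\sum_zV(x|z)p_j^{\otimes n}(z)$ for all $j$ and $x\in B$. As $p_1^{\otimes n}(z)\geq\lambda^n$, Eq.~\eqref{bad} gives $\sum_{x\in B}V(x|z)\leq k^22^{-n}\leq\frac12$ for large $n$.

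Process the outcome $z$ of $P^{\otimes n}$ as follows. With probability $V(x|z)$ output $x\in B$. With the remaining probability, form the maximum likelihood guess $i$. Under $p_j^{\otimes n}$ the second branch has probability $q_j(B^c)\geq\frac12$. The conditional law $t_j$ of the guess therefore has $t_j(i)\leq2^{1-2\delta n}$ for $i\neq j$.

Let $\hat Q$ be $Q$ conditioned on $B^c$. Then $d_{ij}(\hat Q)\leq\delta n+1$. For large $n$, Lemma~\ref{inv} gives a channel from $(t_1,\dots,t_k)$ to $\hat Q$. Applying it to the guess completes an exact simulation of $Q$. None of the thresholds on $n$ depends on $Q$.
\end{proof}

From now on assume that $\ubd^\reg=\bbd^\reg$ on generic tuples. In the setting of Lemma~\ref{hiden}, $\vs^H$ is generic, so $\bbd^\reg(\vs^H)=\ubd^\reg(\vs^H)\leq\D(P)$. If $\D(P)<\infty$, then by~\eqref{prep} there are $n\geq1$, a classical tuple $R'$, and matrices $F_z\geq0$ such that
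\be\label{move}
\D(R')\leq n\big(\D(P)+1\big)\;,\qquad\sigma_i^{\otimes n}=\sum_zr'_i(z)F_z\;,\qquad\tr[H^{\otimes n}F_z]=1\;.
\ee

\subsection{Merging extreme outcomes}

\begin{lemma}\label{merge}
Assume that $\ubd^\reg=\bbd^\reg$ on generic tuples. Let $P$ be generic and classical with $\D(P)<\infty$, and let $d=d(P)$. For every $\delta>0$ there are $N\geq1$ and a generic classical $R$ with $\D(R)\leq N(\D(P)+\delta)$ and the following property. For every $i$ and every nonempty $J\subseteq[k]\setminus\{i\}$, some outcome $x$ satisfies
\be\label{ext}
r_j(x)<2^{-N(d_{ij}-\delta)}r_i(x)\qquad\forall j\in J\;.
\ee
\end{lemma}
\begin{proof}
We prove the statement for $|J|\leq s$ by induction on $s$. For $s=1$ take $R=P$ and $N=1$. Suppose that $(R,N)$ works for $s$ and $\delta$. We construct a tuple that works for $s+1$ and $2\delta$.

The guess obtained from $R^{\otimes\ell}$ becomes perfect as $\ell\to\infty$. By (F4) we can therefore fix $\ell$ with $[\frac12,2]^k\subseteq C(R^{\otimes\ell})$. Entrywise products of vectors from the cones of two tuples lie in the cone of their tensor product. Hence $[2^{-n},2^n]^k\subseteq C(R^{\otimes\ell n})$ for all $n$.

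Let $X$ be the alphabet of $R$, let $\gamma=1/(2|X|)$, and let $m$ be a large integer. Let $W$ be the matrix indexed by $X^m$ with ones on the diagonal, $\gamma$ between any two distinct constant strings, and zeros elsewhere. Then $I/2\leq W\leq2I$. Define the generic tuple
\be
\sigma_i\eqdef A_i^{1/2}WA_i^{1/2}\;,\qquad A_i\eqdef\diag\big(r_i^{\otimes m}\big)\;.
\ee
Since $2^{-n}A_i^{\otimes n}\leq\sigma_i^{\otimes n}\leq2^nA_i^{\otimes n}$, we have $C(\vs^{\otimes n})\subseteq C(R^{\otimes(m+\ell)n})$ for all $n$.

Tensor each $\sigma_i$ with a maximally mixed state of the same dimension. This does not change the cones, and a multiple of the maximally entangled vector can serve as $\phi$ in Lemma~\ref{hiden}. Apply~\eqref{move} with $R^{\otimes(m+\ell)}$ in place of $P$, and trace out the added systems. We get $n$, $R'$ and $F_z\geq0$ with $\sigma_i^{\otimes n}=\sum_zr_i'(z)F_z$. With $N'\eqdef nmN$,
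\be\label{cost}
\frac{\D(R')}{N'}\leq\Big(1+\frac\ell m\Big)\big(\D(P)+\delta\big)+\frac1m\;.
\ee

Fix $i$ and $J$ with $|J|\leq s+1$. Write $J$ as a union of two nonempty sets of size at most $s$, and let $x,x'$ be outcomes of $R$ satisfying~\eqref{ext} for these two sets. For $a\in\{x,x'\}$ put $|v_a\ra\eqdef r_i(a)^{-mn/2}|a\ra^{\otimes mn}$. Then $\pi_a(z)\eqdef r_i'(z)\la v_a|F_z|v_a\ra$ is a probability distribution. By Cauchy--Schwarz,
\be\label{overlap}
\sum_z\sqrt{\pi_x(z)\pi_{x'}(z)}\geq\big|\la v_x|\sigma_i^{\otimes n}|v_{x'}\ra\big|\geq\gamma^n\;.
\ee
The $\pi_a$-expectation of $r_j'/r_i'$ is at most $\la v_a|\sigma_j^{\otimes n}|v_a\ra=(r_j(a)/r_i(a))^{mn}$. Let $\kappa=(4k/\gamma)^{2n}$. By Markov's inequality, the set where $r_j'/r_i'$ exceeds $\kappa$ times this bound has $\pi_a$-probability at most $1/\kappa$. By Cauchy--Schwarz it contributes at most $\kappa^{-1/2}$ to the sum in~\eqref{overlap}. There are at most $2k$ such sets, and $2k\kappa^{-1/2}\leq\gamma^n/2$. Hence some $z$ with $r_i'(z)>0$ lies in none of them. For $j\in J$ it satisfies
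\be
\frac{r_j'(z)}{r_i'(z)}\leq\kappa\min_{a\in\{x,x'\}}\Big(\frac{r_j(a)}{r_i(a)}\Big)^{mn}<\kappa\,2^{-N'(d_{ij}-\delta)}\;.
\ee

Choose $m$ so large that the right side of~\eqref{cost} is at most $\D(P)+2\delta$, and $(4k/\gamma)^2\leq2^{mN\delta}$. Neither condition involves $n$. Then $\kappa\leq2^{N'\delta}$, and $(R',N')$ satisfies the required inequalities with $2\delta$. The $r_i'$ are distinct because the $\sigma_i^{\otimes n}$ are. Replacing $R'$ by $(R')^\eps$ with small $\eps$ makes it generic, preserves the strict inequalities, and does not increase $\D$.
\end{proof}

\subsection{Necessity}

For a classical tuple $P$ of full support, an index $i$, a probability vector $b$ on $[k]\setminus\{i\}$, and $s\in[-\infty,1-\frac1k]$, define
\be
\Gamma_{i,b,s}(P)\eqdef-\frac1s\log\sum_xp_i(x)^{1-s}\prod_{j\neq i}p_j(x)^{sb_j}\;,
\ee
where the values at $s=0$ and $s=-\infty$ are limits. Up to positive factors, these are the multivariate R\'enyi divergences of~\cite{FFHT} together with their Kullback--Leibler and tropical limits. They are additive and satisfy data processing. By the power mean inequality they are nonincreasing in $s$, and $\Gamma_{i,b,s}(P)\leq\sum_jb_jd_{ij}(P)$.

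\begin{theorem*}[Theorem~19 of~\cite{FFHT}]
If $P$ and $Q$ have full support and $\Gamma_{i,b,s}(P)>\Gamma_{i,b,s}(Q)$ for all $i,b,s$, then $P^{\otimes r}\succeq Q^{\otimes r}$ for all large $r$.
\end{theorem*}

\begin{proof}[Proof of necessity in Theorem~\ref{asym}]
Let $P,Q$ be generic with $d(Q)\leq d\eqdef d(P)$. We may assume $\D(P)<\infty$. Let $d_-$ and $d_+$ be the smallest and largest off-diagonal entries of $d$, and fix $0<\delta<d_-/2$. Take $(R,N)$ from Lemma~\ref{merge}, with outcomes $x_i$ for the sets $J=[k]\setminus\{i\}$. Passing to tensor powers of $R$, we can make $N$ arbitrarily large. Put
\be
M\eqdef\big\lfloor(1-2\delta/d_-)N\big\rfloor\;,\qquad T\eqdef T(Md)\;.
\ee
Then $T\succeq Q^{\otimes M}$. For $N\delta\geq2\log(4k)$ and $i\neq j$, Eq.~\eqref{dtop} gives
\be
\frac{r_j(x_i)}{r_i(x_i)}<2^{-Md_{ij}-N\delta}\leq\frac{2^{-d_{ij}(T)}}{4k}\;.
\ee
Apply Lemma~\ref{inv} to the tuple $T$ and the coefficients $r_j(x_i)/r_i(x_i)$. It shows that $C(T)\subseteq C(R)$. Both tuples are classical, so $C(T^{\otimes n})\subseteq C(R^{\otimes n})$ for all $n$.

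Now use~\eqref{move} with $\vs=T$, $|\phi\ra=\sum_i|i\ra$, and $R$ in place of $P$. Here $H\leq kI$, so $\tr[F_z]\geq k^{-n}$. Send the outcome $z$ of $R'$ to $x\in[k]^n$ with probability $\la x|F_z|x\ra/\tr[F_z]$. This maps $r_j'$ to a distribution bounded by $k^nt_j^{\otimes n}$. After mixing in a little uniform noise, we obtain a tuple $\tilde T$ of full support with
\be\label{tilde}
\tilde t_j\leq(2k)^nt_j^{\otimes n}\quad\forall j\;,\qquad\D(\tilde T)\leq n\big(\D(R)+1\big)\;.
\ee

We compare $\tilde T$ with a power of $Q$. Fix $i,b$, and write $\Gamma_s=\Gamma_{i,b,s}$ and $h=\sum_jb_jd_{ij}$. Set $s_0=d_-/(d_-+d_+)\leq\frac12$ and $c_1=2\log(2k)/s_0$. For $s\geq s_0$, Eq.~\eqref{tilde} and $T\succeq Q^{\otimes M}$ give
\be\label{large}
\Gamma_s(\tilde T)\geq n\big(\Gamma_s(T)-c_1/2\big)\geq n\big(M\Gamma_s(Q)-c_1\big)\;.
\ee
Since $(1-s_0)d_-=s_0d_+\geq s_0h$, separating the outcome $i$ from the other outcomes in~\eqref{top} gives
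\be
2^{-s_0\Gamma_{s_0}(T)}\leq2^{-s_0Mh}+(k-1)2^{-(1-s_0)Md_-}\leq k\,2^{-s_0Mh}\;.
\ee
Together with the first inequality in~\eqref{large}, this shows that for $s\leq s_0$ as well
\be
\Gamma_s(\tilde T)\geq\Gamma_{s_0}(\tilde T)\geq n(Mh-c_1)\geq n\big(M\Gamma_s(Q)-c_1\big)\;.
\ee

The $q_j$ are distinct, so H\"older's inequality and compactness give $c_2\eqdef\min_{i,b}\Gamma_{i,b,1-1/k}(Q)>0$. Thus $\Gamma_{i,b,s}(Q)\geq c_2$ for all $i,b,s$. Fix an integer $c_3>c_1/c_2$, which depends only on $P$ and $Q$. For $M>c_3$, every $\Gamma_{i,b,s}$ is strictly larger on $\tilde T$ than on $Q^{\otimes n(M-c_3)}$. The theorem of~\cite{FFHT} and weak additivity give $n(M-c_3)\D(Q)\leq\D(\tilde T)$. By~\eqref{tilde},
\be
(M-c_3)\D(Q)\leq N\big(\D(P)+\delta\big)+1\;.
\ee
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. This gives $\D(Q)\leq\D(P)$.
\end{proof}

\section{Proof of Theorem~\ref{add}}

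\begin{proof}
\textbf{Part 1.} A divergence of the form~\eqref{lin} satisfies~\eqref{dmono}. For the converse we use a finite-dimensional version of the extension argument in~\cite{MPST}. The differences $d(P)-d(Q)$, with $P,Q$ generic and classical, form a subgroup of $\mathbb R^{k(k-1)}$. By Theorem~\ref{asym} and additivity,
\be
\Lambda\big(d(P)-d(Q)\big)\eqdef\D(P)-\D(Q)
\ee
is well defined, additive and monotone on this group. The tuple $R$ with $r_i(x)=(1+\delta_{ix})/(k+1)$ on $[k]$ has $d(R)=e$, the all-ones vector, so $e$ belongs to the group. Hence $\Lambda$ extends to the rational span, where monotonicity gives $|\Lambda(z)|\leq\Lambda(e)\|z\|_\infty$. By continuity and the Hahn--Banach theorem it extends to a linear functional on $\mathbb R^{k(k-1)}$ of norm $\Lambda(e)$. Such a functional has nonnegative coefficients $w_{ij}$.

If $P$ has full support, then $P\otimes R$ is generic and $\D(P)=\D(P\otimes R)-\D(R)=\Lambda(d(P))$. Both sides of~\eqref{lin} are regular and $P^\eps$ has full support, so~\eqref{lin} holds for every $P$.

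\textbf{Part 2, necessity.} If $\ubd=\bbd$, then their regularizations agree, so~\eqref{lin} holds. Let $G=\{(i,j):w_{ij}>0\}$, and let $n_j$ be the number of $i$ with $(i,j)\in G$. Consider the polytope
\be
L\eqdef\{y\in\Sigma:y_i\leq2y_j\ \ \forall(i,j)\in G\}\;.
\ee
It has dimension $k-1$ and $u\in\ri L$, so $L=K(P)$ for a classical $P$.

For $(i,j)\in G$, normalize the vector with $y_i=\sqrt2$, $y_j=1/\sqrt2$ and all other entries $1$. It saturates $y_i\leq2y_j$ and satisfies every other defining inequality strictly. So this constraint defines a facet, and $d_{ij}(P)=1$. If $n_j=0$, the vector with $y_j=0$ and all other entries $1$ shows in the same way that $y_j\geq0$ defines a facet. Thus $L$ has at least $\sum_j\max\{1,n_j\}$ facets.

By Theorem~\ref{tuples} there are complete $S_n\succeq P$ with $\D(S_n)\to\D(P)$. Since $d(S_n)\geq d(P)$, we get $d_{ij}(S_n)\to1$ for all $(i,j)\in G$. Together with $K(S_n)\supseteq L$, this gives $K(S_n)\to L$. Hence $L$ is the convex hull of $k$ points, and it has exactly $k$ facets. It follows that $n_j\leq1$ for all $j$.

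\textbf{Part 2, sufficiency.} Write $\D(P)=\sum_jw_jD_{\max}(p_{\pi(j)}\|p_j)$ with $\pi(j)\neq j$ and $w_j\geq0$. For a tuple $\vr$ put $s_j\eqdef2^{-D_{\max}(\rho_{\pi(j)}\|\rho_j)}\in[0,1]$. There are states $\omega_j$ with
\be\label{rec}
\rho_j=s_j\rho_{\pi(j)}+(1-s_j)\omega_j\;.
\ee
Call a cycle of $\pi$ \emph{closed} if $s_j=1$ all along it. The states on a closed cycle coincide.

Consider the following random walk on $[k]$. At a point of a closed cycle, stop and output the name of that cycle. At any other point $j$, stop and output $j$ with probability $1-s_j$, and otherwise move to $\pi(j)$. The walk stops almost surely. Let $p_j$ be the law of its output when it starts at $j$. Prepare $\omega_j$ on output $j$, and prepare the common state of a closed cycle on its name. Iterating~\eqref{rec} shows that this channel maps $p_j$ to $\rho_j$. Also $p_j\geq s_jp_{\pi(j)}$. Therefore
\be
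\bbd(\vr)\leq\D(P)\leq\sum_jw_jD_{\max}(\rho_{\pi(j)}\|\rho_j)\leq\ubd(\vr)\;,
\ee
where the last inequality follows from (F2).
\end{proof}

\end{document}
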